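\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[A Short Proof of the $\lambda$-Duality Theorem]{A Short Proof of the $\lambda$-Duality Theorem\\via Contact Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\lambda$-duality of Wong and Zhang replaces the pairing $u \cdot v$ of convex analysis by $\frac{1}{\lambda}\log(1 + \lambda u \cdot v)$. Its main theorem states that a regular function equals its biconjugate, and that the $\lambda$-gradients of the function and of its conjugate are mutually inverse diffeomorphisms. In this paper, we give a short, self-contained proof of the whole theorem under its original hypotheses. We treat the value of the conjugate as an extra unknown and remove the logarithm. The resulting gap function is finite, strictly convex in the primal variable, and symmetric under duality, and its contact equations have a block triangular Jacobian. The two signs of $\lambda$ are handled together, and no derivative of the $\lambda$-gradient is computed. We also recover the links between the $\lambda$-exponential family and R\'{e}nyi entropy.
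\end{abstract}

\keywords{$\lambda$-duality, convex duality, logarithmic divergence, $\lambda$-exponential family, R\'{e}nyi entropy, optimal transport.}

\maketitle

\section{Introduction}
\subsection{Background} \label{sec:background}
Legendre duality organizes the theory of exponential families. It pairs the natural parameter with the expectation parameter, and the log-partition function with the negative Shannon entropy. Wong and Zhang \cite{WZ22} showed that the same picture holds for power-law families, with escort expectations and R\'{e}nyi entropy, once conjugation is taken with respect to the {\it logarithmic cost}
\begin{equation} \label{eqn:cost}
c_{\lambda}(u, v) = -\frac{1}{\lambda} \log (1 + \lambda u \cdot v), \quad \lambda \neq 0.
\end{equation}
Their framework rests on \cite[Theorem 2.2]{WZ22}, which collects the main results of this {\it $\lambda$-duality} and is restated below as Theorem \ref{thm:main}.

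Part (i) of that theorem is treated in the appendix of \cite{WZ22}. For the full proof the reader is sent to Wong \cite[Section 3.3]{W18}, who extends work of Pal and Wong \cite{PW18} and considers the two signs of $\lambda$ separately. That proof first shows that the $\lambda$-gradient is a diffeomorphism \cite[Proposition 1]{W18}. Injectivity comes from a computation with the symmetrized logarithmic divergence. Invertibility of the Jacobian is referred to \cite[Theorem 3.2]{PW18} and to an explicit formula derived later in \cite{W18}; see also \cite[(3.3)]{KWR24}. The conjugate is then defined through the inverse map, and its extremal property and $\lambda$-gradient are worked out afterwards \cite[Theorem 8]{W18}.

This is the simplest earlier proof of the full statement that we know. One may instead pass to ordinary Legendre duality by the substitution $u \mapsto u e^{-\lambda f(u)}$ (see \cite[Section 3]{WZ22} and \cite{ZW22}). But the substitution must then be shown to be a diffeomorphism, which in \cite[Lemma 3.11]{WZ22} takes an injectivity argument and the Sherman--Morrison formula. Guilmeau, Chouzenoux and Elvira \cite{GCE24} work with $c_{\lambda}$-subgradients, and so do not need the differential part of the theorem.

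\subsection{Outline}
Our idea is to let a scalar $t$ stand for the unknown value of the conjugate at $v$, and to replace the Fenchel gap $f(u) + t + c_{\lambda}(u, v)$ by
\[
G_f(u, v, t) = \frac{1}{\lambda}\left(e^{\lambda (f(u) + t)} - 1\right) - u \cdot v.
\]
The two quantities have the same sign, but $G_f$ is always finite and is strictly convex in $u$. We solve $G_f = 0$ and $\nabla_u G_f = 0$ for the {\it pair} $(u, t)$ in terms of $v$, and so obtain the inverse map and the conjugate together. The second equation itself says that an off-diagonal block of the Jacobian of this system is zero, so no matrix computation is left to do.

Several ingredients are borrowed. The use of tangent hyperplanes of $e^{\lambda f}$ is from \cite{PW18, W18}. Finding the optimal value of a ratio, here $(1 + \lambda u \cdot v)/e^{\lambda f(u)}$, as the root of a family of convex problems is Dinkelbach's device in fractional programming \cite{D67}. Contact equations with an extra scalar variable are basic to Trudinger's theory of generating functions \cite[(1.13)]{T14}, where they determine the dual point and the scalar from the primal data. Reading off a $c$-gradient from a first order condition is standard in optimal transport \cite{V08}. Our contribution is to combine these into a proof in which the computations described above do not arise.

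Section \ref{sec:duality} states and proves the theorem, using only elementary convexity and the implicit function theorem. Section \ref{sec:family}, which is not needed for the proof, applies the gap function to the $\lambda$-exponential family. In Section \ref{sec:conclusion} we compare the two proofs.

\section{$\lambda$-duality via contact equations} \label{sec:duality}
\subsection{Review of $\lambda$-duality}
We use the notation of \cite{WZ22}. Fix $\lambda \in \mathbb{R} \setminus \{0\}$ and put $\log s = -\infty$ for $s \leq 0$, so that \eqref{eqn:cost} defines $c_{\lambda} : \mathbb{R}^d \times \mathbb{R}^d \to [-\infty, \infty]$. We will only need to conjugate real-valued functions.

\begin{definition}[$\lambda$-conjugate and $\lambda$-gradient]
Let $\Omega \subset \mathbb{R}^d$ and $f : \Omega \to \mathbb{R}$. The $c_{\lambda}$-conjugate of $f$ is
\begin{equation} \label{eqn:conjugate}
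f^{c_{\lambda}}(v) = \sup_{x \in \Omega} \left\{ -c_{\lambda}(x, v) - f(x) \right\}, \quad v \in \mathbb{R}^d.
\end{equation}
We call $f$ $c_{\lambda}$-convex if it agrees on $\Omega$ with the $c_{\lambda}$-conjugate of a function defined on some subset of $\mathbb{R}^d$. At a point $u$ where $f$ is differentiable and $1 - \lambda \nabla f(u) \cdot u > 0$, the $\lambda$-gradient of $f$ is
\begin{equation} \label{eqn:gradient}
\nabla^{c_{\lambda}} f(u) = \frac{\nabla f(u)}{1 - \lambda \nabla f(u) \cdot u}.
\end{equation}
\end{definition}

\begin{theorem}[{$\lambda$-duality theorem \cite[Theorem 2.2]{WZ22}}] \label{thm:main}
Let $f$ be a smooth real function on an open convex set $\Omega \subset \mathbb{R}^d$. Suppose that, at every $u \in \Omega$, the function $F_{\lambda} = \frac{1}{\lambda}(e^{\lambda f} - 1)$ has positive definite Hessian and $1 - \lambda \nabla f(u) \cdot u > 0$. Write $T = \nabla^{c_{\lambda}} f$ and $\Omega' = T(\Omega)$, and let $g$ be the restriction of $f^{c_{\lambda}}$ to $\Omega'$. Then:
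\begin{enumerate}
\item[(i)] $f$ is $c_{\lambda}$-convex.
\item[(ii)] $\Omega'$ is open and $T : \Omega \to \Omega'$ is a diffeomorphism.
\item[(iii)] $g^{c_{\lambda}} = f$ on $\Omega$.
\item[(iv)] $g$ is smooth. If $u \in \Omega$ and $v = T(u)$, then $1 + \lambda u \cdot v > 0$ and
\[
f(u) + g(v) = \frac{1}{\lambda} \log (1 + \lambda u \cdot v).
\]
\item[(v)] $1 - \lambda \nabla g(v) \cdot v > 0$ for all $v \in \Omega'$, and $\nabla^{c_{\lambda}} g = T^{-1}$.
\end{enumerate}
\end{theorem}

\subsection{The gap function} \label{sec:gap}
In this subsection $f$ is any differentiable real function on an open subset of $\mathbb{R}^d$; no convexity is assumed. Let $\gamma(s) = \frac{1}{\lambda}(e^{\lambda s} - 1)$, which is strictly increasing for either sign of $\lambda$.

\begin{definition}[Gap function and contact triples]
For $u$ in the domain of $f$, $v \in \mathbb{R}^d$ and $t \in \mathbb{R}$, let
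\begin{equation} \label{eqn:gap}
G_f(u, v, t) = \gamma(f(u) + t) - u \cdot v = e^{\lambda t} \gamma(f(u)) + \gamma(t) - u \cdot v.
\end{equation}
We call $(u, v, t)$ a contact triple of $f$ if
\begin{equation} \label{eqn:contact}
\nabla_u G_f(u, v, t) = 0 \quad \text{and} \quad G_f(u, v, t) = 0.
\end{equation}
\end{definition}

The gap function is tied to the cost by the rule
\begin{equation} \label{eqn:sign}
\operatorname{sign} G_f(u, v, t) = \operatorname{sign} \left( f(u) + t + c_{\lambda}(u, v) \right) \in \{-1, 0, 1\}.
\end{equation}
Indeed, if $1 + \lambda u \cdot v > 0$, then $u \cdot v = \gamma(-c_{\lambda}(u, v))$ and we use that $\gamma$ is strictly increasing. Otherwise $\lambda G_f = e^{\lambda(f(u) + t)} - (1 + \lambda u \cdot v) > 0$ and $\lambda c_{\lambda}(u, v) = +\infty$, so both sides equal $\operatorname{sign} \lambda$.

\begin{lemma} \label{lem:contact}
A pair $(u, v)$ extends to a contact triple $(u, v, t)$ of $f$ if and only if $1 - \lambda \nabla f(u) \cdot u > 0$ and $v = \nabla^{c_{\lambda}} f(u)$.
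\end{lemma}
\begin{proof}
As $t$ ranges over $\mathbb{R}$, the number $m = e^{\lambda(f(u) + t)}$ ranges over $(0, \infty)$. The equations \eqref{eqn:contact} read
\begin{equation} \label{eqn:contact.explicit}
v = m \nabla f(u) \quad \text{and} \quad m = 1 + \lambda u \cdot v.
\end{equation}
Given the first, the second is equivalent to $m (1 - \lambda \nabla f(u) \cdot u) = 1$.
\end{proof}

\subsection{Proof of the duality theorem} \label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\it Step 1 (Convexity).} Let $(u, v, t)$ be a contact triple of $f$. Since $\gamma \circ f = F_{\lambda}$, the function $G_f(\cdot, v, t)$ is strictly convex on $\Omega$ by \eqref{eqn:gap}. It vanishes at $u$ together with its gradient, so it is positive elsewhere. By \eqref{eqn:sign},
\begin{equation} \label{eqn:key}
f(x) + t + c_{\lambda}(x, v) \geq 0 \text{ for all } x \in \Omega, \text{ with equality exactly at } x = u.
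\end{equation}
Thus $t$ is the value of the supremum \eqref{eqn:conjugate} and $u$ is its only maximizer. In particular, $v$ determines both $t$ and $u$. With Lemma \ref{lem:contact}, this shows that $T$ is injective, $g$ is finite, and
\begin{equation} \label{eqn:triples}
\text{the contact triples of $f$ are exactly } (T^{-1}(v), v, g(v)), \quad v \in \Omega'.
\end{equation}
The second equation in \eqref{eqn:contact.explicit} now gives the inequality and the identity in (iv). By \eqref{eqn:key}, we have $f(x) \geq -c_{\lambda}(x, v) - g(v)$ for all $x \in \Omega$ and $v \in \Omega'$, with equality when $v = T(x)$. Taking the supremum over $v$ gives (iii), and hence (i).

\medskip

{\it Step 2 (Smoothness).} At a contact triple, the Jacobian of $(\nabla_u G_f, G_f)$ with respect to $(u, t)$ is
\[
\begin{pmatrix}
\nabla_u^2 G_f & \partial_t \nabla_u G_f \\
(\nabla_u G_f)^{\top} & \partial_t G_f
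\end{pmatrix}
=
\begin{pmatrix}
e^{\lambda t} \nabla^2 F_{\lambda}(u) & * \\
0 & e^{\lambda (f(u) + t)}
\end{pmatrix},
\]
which is invertible. By the implicit function theorem, each point of $\Omega'$ has a neighborhood in $\mathbb{R}^d$ on which \eqref{eqn:contact} has a smooth solution $v \mapsto (u(v), t(v)) \in \Omega \times \mathbb{R}$. By \eqref{eqn:triples}, this neighborhood lies in $\Omega'$ and the solution is $(T^{-1}, g)$. So $\Omega'$ is open, and $T^{-1}$ and $g$ are smooth. As $T$ is smooth by \eqref{eqn:gradient}, we obtain (ii) and the rest of (iv).

\medskip

{\it Step 3 (Symmetry).} Let $v \in \Omega'$ and $u = T^{-1}(v)$. By Step 1, the function
\[
y \mapsto G_g(y, u, f(u)) = G_f(u, y, g(y))
\]
is non-negative on $\Omega'$ and vanishes at $y = v$. By Step 2 it is smooth on an open set, so its gradient vanishes at $v$ as well. That is, $(v, u, f(u))$ is a contact triple of $g$. Lemma \ref{lem:contact}, applied to $g$, gives $1 - \lambda \nabla g(v) \cdot v > 0$ and $u = \nabla^{c_{\lambda}} g(v)$. This is (v).
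\end{proof}

We end this section with two complements to the theorem.

\begin{remark}[The dual Hessian]
The statement of \cite[Theorem 8]{W18} also includes, in our notation, that $\gamma \circ g$ has positive definite Hessian. This too needs no computation. The function $\gamma(f(u) + g(v)) - u \cdot v$ is non-negative on $\Omega \times \Omega'$ and vanishes on the graph of $T$. At a point of the graph, its Hessian is therefore positive semidefinite, with a kernel containing the $d$-dimensional tangent space of the graph. The $uu$-block has rank $d$, so the kernel equals this tangent space, which contains no vector $(0, \xi)$ with $\xi \neq 0$. Hence the $vv$-block $e^{\lambda f(u)} \nabla^2 (\gamma \circ g)(v)$ is positive definite.
\end{remark}

\begin{example}[Infinite values of the cost]
If $\lambda < 0$, then \eqref{eqn:key} forces $1 + \lambda u \cdot v > 0$ on all of $\Omega \times \Omega'$. This property is mentioned in the discussion before \cite[Theorem 2.2]{WZ22}, but it is not part of the theorem and it can fail when $\lambda > 0$. Take $\lambda = 1$, $\Omega = (-1, 1)$ and $f(u) = \log(1 + u^2)$. Then
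\[
F_1(u) = u^2, \quad 1 - u f'(u) = \frac{1 - u^2}{1 + u^2} > 0, \quad T(u) = \frac{2u}{1 - u^2}.
\]
So $\Omega' = \mathbb{R}$, and $1 + uv$ takes negative values on $\Omega \times \Omega'$. The rule \eqref{eqn:sign} covers these pairs.
\end{example}

\section{$\lambda$-exponential family} \label{sec:family}
In this section we use Lemma \ref{lem:contact} to identify the dual objects of the $\lambda$-exponential family. The results are due to \cite{W18, WZ22}; see \cite[Theorems 3.9, 3.12, 3.14 and 3.15]{WZ22}. The identity \eqref{eqn:Renyi.identity} below appears in the proof of the last of these theorems, and its use to find the conjugate follows \cite[Propositions 1 and 2]{GCE24}.

\subsection{Definition and regularity conditions}
Let $q = 1 - \lambda > 0$. Given a reference measure $\nu$ and a vector of statistics $Y = (Y_1, \ldots, Y_d)$, consider the probability densities
\[
p_{\vartheta} = (1 + \lambda \vartheta \cdot Y)^{1/\lambda} e^{-\varphi(\vartheta)},
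\]
where $\vartheta$ ranges over an open convex set $\Omega$. We take $\nu$ to be restricted to a common support, so that $1 + \lambda \vartheta \cdot Y > 0$ holds $\nu$-a.e.\ for each $\vartheta \in \Omega$. Call a density $p$ {\it admissible} if $\int p^q (1 + |Y|) \, \mathrm{d}\nu < \infty$. We assume that $\varphi$ is differentiable and that every $p_{\vartheta}$ is admissible. The {\it escort expectation}, {\it R\'{e}nyi entropy} and {\it R\'{e}nyi divergence} are
\begin{gather*}
\widetilde{\mathbb{E}}_p[Y] = \frac{\int Y p^q \, \mathrm{d}\nu}{\int p^q \, \mathrm{d}\nu}, \qquad
{\bf H}_q(p) = \frac{1}{\lambda} \log \int p^q \, \mathrm{d}\nu, \\
{\bf H}_q(p \| p') = -\frac{1}{\lambda} \log \int p^q (p')^{\lambda} \, \mathrm{d}\nu.
\end{gather*}
We use the standard fact that ${\bf H}_q(p \| p') \geq 0$, with equality if and only if $p = p'$ $\nu$-a.e.\ \cite{VH14}. The {\it $\lambda$-logarithmic divergence} of $\varphi$ is
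\[
{\bf L}_{\lambda, \varphi}[\vartheta' : \vartheta] = \varphi(\vartheta') - \varphi(\vartheta) - \frac{1}{\lambda} \log \left(1 + \lambda \nabla \varphi(\vartheta) \cdot (\vartheta' - \vartheta)\right).
\]

\subsection{R\'{e}nyi entropy and its maximization}

\begin{proposition}
Let $\vartheta, \vartheta' \in \Omega$ and $\eta = \widetilde{\mathbb{E}}_{p_{\vartheta}}[Y]$. Then:
\begin{enumerate}
\item[(i)] $\gamma \circ \varphi$ is convex, $1 - \lambda \nabla \varphi(\vartheta) \cdot \vartheta > 0$, and $\nabla^{c_{\lambda}} \varphi(\vartheta) = \eta$.
\item[(ii)] $\varphi^{c_{\lambda}}(\eta) = -{\bf H}_q(p_{\vartheta})$ and ${\bf L}_{\lambda, \varphi}[\vartheta' : \vartheta] = {\bf H}_q(p_{\vartheta} \| p_{\vartheta'})$.
\item[(iii)] If $p$ is admissible and $\widetilde{\mathbb{E}}_p[Y] = \eta$, then ${\bf H}_q(p_{\vartheta}) - {\bf H}_q(p) = {\bf H}_q(p \| p_{\vartheta})$. So $p_{\vartheta}$ is the unique maximizer of ${\bf H}_q$ among such densities.
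\end{enumerate}
\end{proposition}
\begin{proof}
Let $p$ be admissible. Integrating $p_{\vartheta'}^{\lambda} = (1 + \lambda \vartheta' \cdot Y) e^{-\lambda \varphi(\vartheta')}$ against $p^q \, \mathrm{d}\nu$ and taking logarithms gives
\begin{equation} \label{eqn:Renyi.identity}
{\bf H}_q(p \| p_{\vartheta'}) = \varphi(\vartheta') - {\bf H}_q(p) + c_{\lambda}\big(\vartheta', \widetilde{\mathbb{E}}_p[Y]\big).
\end{equation}
Take $p = p_{\vartheta}$ and put $t = -{\bf H}_q(p_{\vartheta})$. Then
\begin{equation} \label{eqn:Renyi.gap}
\varphi(\vartheta') + t + c_{\lambda}(\vartheta', \eta) = {\bf H}_q(p_{\vartheta} \| p_{\vartheta'}) \geq 0,
\end{equation}
with equality at $\vartheta' = \vartheta$. Hence $\varphi^{c_{\lambda}}(\eta) = t = -\varphi(\vartheta) - c_{\lambda}(\vartheta, \eta)$.

By \eqref{eqn:sign}, the function $G_{\varphi}(\cdot, \eta, t)$ attains its minimum value $0$ at $\vartheta$. By \eqref{eqn:gap}, $\gamma \circ \varphi$ then has a supporting affine function at the arbitrary point $\vartheta$, so it is convex. Also, $(\vartheta, \eta, t)$ is a contact triple of $\varphi$, and Lemma \ref{lem:contact} gives the rest of (i).

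From \eqref{eqn:contact.explicit} we have $\nabla \varphi(\vartheta) = \eta / (1 + \lambda \vartheta \cdot \eta)$, so that
\[
1 + \lambda \nabla \varphi(\vartheta) \cdot (\vartheta' - \vartheta) = \frac{1 + \lambda \vartheta' \cdot \eta}{1 + \lambda \vartheta \cdot \eta}.
\]
Thus ${\bf L}_{\lambda, \varphi}[\vartheta' : \vartheta]$ is the left side of \eqref{eqn:Renyi.gap}, which completes (ii). Finally, for $p$ as in (iii), the identity \eqref{eqn:Renyi.identity} at $\vartheta' = \vartheta$ reads ${\bf H}_q(p \| p_{\vartheta}) = -t - {\bf H}_q(p)$.
\end{proof}

\section{Conclusion} \label{sec:conclusion}
We have derived all five parts of the $\lambda$-duality theorem from one pair of equations for one convex function. The tangent hyperplane inequality is common to this proof and the earlier one. Table \ref{tab:comparison} shows what becomes of the other steps.

\begin{table}[h!]
\centering
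\begin{tabular}{|p{2.6cm}|p{4.3cm}|p{4.2cm}|} \hline
{\bf Step} & {\bf Route of \cite{PW18, W18}} & {\bf This paper} \\ \hline
Sign of $\lambda$ & two parallel developments & one rule \eqref{eqn:sign} \\ \hline
Injectivity of $T$ & separate computation with the symmetrized divergence & contained in \eqref{eqn:key} \\ \hline
Smooth inverse & Jacobian of $T$ computed and shown to be invertible & triangular system whose main block is the given Hessian, up to a positive factor \\ \hline
$\nabla^{c_{\lambda}} g = T^{-1}$ & Fenchel identity differentiated & Lemma \ref{lem:contact} applied to $g$ \\ \hline
\end{tabular}
\medskip
\caption{Comparison of the two proofs of Theorem \ref{thm:main}.}
\label{tab:comparison}
\end{table}

Wong and Zhang leave a nonsmooth theory of $\lambda$-duality for future work. Since \eqref{eqn:gap} and \eqref{eqn:sign} involve no derivatives, the gap function may be useful there as well.

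\end{document}
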